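# Single-source k-splittable min-cost flows with asymptotically optimal additive error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k\ge2$, we round a single-source flow in an acyclic digraph, in polynomial time, to a flow with at most $k$ paths per commodity. The cost does not increase, and no arc flow changes by more than $d_{\max}/(k-\log_2k)$, where $d_{\max}$ is the largest demand. Earlier cost-preserving bounds either contain a multiplicative loss or have additive error at least $2d_{\max}/k$. Our bound is asymptotically optimal, and we show that error $d_{\max}/k$ cannot be guaranteed for any $k$. For nonnegative costs and under the no-bottleneck condition, we also improve the bicriteria approximation of Salazar and Skutella for every $k\ge4$.

*Keywords:* Approximation algorithm, Network flow, Unsplittable flow, $k$-splittable flow, Cost-preserving rounding

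## 1. Introduction

This paper concerns the following problem. Its case $k=1$ is the unsplittable flow problem of Kleinberg [1], and the relaxation to $k$ paths is due to Baier, Köhler, and Skutella [2].

**Single-source $k$-splittable min-cost flow problem.**

*Given:* A digraph $G=(V,E)$ with capacities $u\ge0$ and costs $c\ge0$ on its arcs, a source $s$, sinks $t_1,\dots,t_p$ with positive demands $d=(d_1,\dots,d_p)$, and an integer $k\ge1$.

*Task:* Send $d_i$ units along at most $k$ paths from $s$ to $t_i$, for each $i$, so that the total arc flow $y$ obeys $y\le u$ and minimizes $c(y)=\sum_e c_ey_e$.

A flow *satisfies $d$* if it delivers $d_i$ units from $s$ to $t_i$ for every commodity $i$. It is *$k$-splittable* if it comes with a decomposition into at most $k$ paths per commodity, and *unsplittable* if $k=1$. Commodities may share a sink. We write $d_{\max}:=\max_i d_i$. In algorithmic statements the data are rational, and running times are polynomial in $k$ and the input size. Only $k<|E|$ is of interest.

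The usual approach is to round a fractional min-cost flow $x$. A *$(\rho,1)$-approximation algorithm* returns, for any feasible instance, a $k$-splittable flow $y\le\rho u$ of at most the optimum cost. All approximation ratios below assume the *no-bottleneck condition*

$$d_{\max}\le u_e\qquad\text{for all }e\in E.\tag{1}$$

Since $c\ge0$, we can cancel the cycles of $x$ and delete unused arcs. Upper bounds on cost and arc flows proved for acyclic digraphs therefore hold in all digraphs.

Dinitz, Garg, and Goemans [3] round any $x$ to an unsplittable flow with $y_e\le x_e+d_{\max}$ for all $e$. Goemans conjectured that $c(y)\le c(x)$ can be required as well (see [4]). Rybin [5] refuted this in 2026 with an AI-assisted counterexample, which is analyzed in [6]. The conjecture does hold for demands that divide one another [7,8]. We use the following two-sided version, due to Morell and Skutella.

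**Theorem 1** ([9]). *Let $G$ be acyclic, and suppose that of any two demands one is an integer multiple of the other. Given a flow $x$ satisfying $d$, one can compute in polynomial time an unsplittable flow $y$ satisfying $d$ with $c(y)\le c(x)$ and $|y_e-x_e|\le d_{\max}$ for all $e\in E$.*

For $k$-splittable flows the benchmark is additive error $d_{\max}/k$. Without costs, the bound $y_e\le x_e+d_{\max}/k$ follows from [3] by cutting each demand into $k$ equal parts. One commodity spread over many parallel arcs shows that it is best possible.

With the requirement $c(y)\le c(x)$, Kolliopoulos [10] obtained $y_e\le\frac43x_e+\frac23d_{\max}$ for $k=2$. Salazar and Skutella [4] proved, for every $k$, the bound

$$y_e\le\frac{2k}{2k-1}\,x_e+\frac{d_{\max}}k\qquad\text{for all }e\in E,\tag{2}$$

which gives a $(1+\frac1k+\frac1{2k-1},1)$-approximation. The excess permitted by (2) grows without bound in $x_e$.

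Kumar and Swamy [11] recently gave the first purely additive bound of order $d_{\max}$. In acyclic digraphs they find a 2-splittable flow with $c(y)\le c(x)$ and $|y_e-x_e|\le d_{\max}$. Applied to $\lfloor k/2\rfloor$ equal parts of each demand, their theorem gives error $d_{\max}/\lfloor k/2\rfloor$, about twice the benchmark. For $k=1$ they obtain error $O(\log p)\,d_{\max}$.

**Our contribution.** We remove the multiplicative factor from (2) while increasing the additive term only by a factor $1+o(1)$. For integers $k\ge2$ and $0\le r\le k-1$, let

$$D_{k,r}:=k-r+1-2^{-r},\qquad \gamma_k:=\min_{0\le r\le k-1}\frac{1+2^{-r}}{D_{k,r}}.$$

**Theorem 2.** *Let $G$ be acyclic and $k\ge2$. Given a flow $x$ satisfying $d$, one can compute in polynomial time a $k$-splittable flow $y$ satisfying $d$ with $c(y)\le c(x)$ and*

$$|y_e-x_e|\le\gamma_k\,d_{\max}\le\frac{d_{\max}}{k-\log_2k}\qquad\text{for all }e\in E.\tag{3}$$

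*Furthermore, $x$ is a convex combination of $k$-splittable flows that satisfy $d$ and (3).*

For $k=2$ this is the bound of [11]. For every $k\ge3$ it is strictly better than what [11] gives by splitting, because $r=1$ yields $\gamma_k\le3/(2k-1)<2/k$. The upper bound in (3) is below (2) whenever $x_e\ge\frac{2\log_2k}{k-\log_2k}d_{\max}$. On arcs with less flow, (2) can be smaller.

Theorem 2 already gives a $(1+\frac1k+O(\frac{\log k}{k^2}),1)$-approximation. A variant does slightly better when capacities are close to $d_{\max}$. It contains (2) as the case $r=0$.

**Theorem 3.** *Let $k\ge2$ and $0\le r\le k-1$. Given a flow $x$ satisfying $d$, one can compute in polynomial time a $k$-splittable flow $y$ satisfying $d$ with $c(y)\le c(x)$ and*

$$y_e\le\Big(1+\frac1{2^{r+1}(k-r)-1}\Big)x_e+\frac{d_{\max}}{D_{k,r}}\qquad\text{for all }e\in E.\tag{4}$$

*Under (1), the best choice of $r$ gives a $(\rho_k,1)$-approximation algorithm with $\rho_k\le1+\gamma_k$. For every $k\ge4$ we have $\rho_k<1+\frac1k+\frac1{2k-1}$.*

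| $k$ | 2 | 3 | 4 | 8 | 16 | $k\to\infty$ |
|---|---|---|---|---|---|---|
| Additive constant from [11] | 1 | 1 | 1/2 | 1/4 | 1/8 | $(2+o(1))/k$ |
| $\gamma_k$ | 1 | 3/5 | 3/7 | 5/27 | 3/37 | $(1+o(1))/k$ |
| Ratio of [4] | 1.833 | 1.533 | 1.393 | 1.192 | 1.095 | $1+(3/2+o(1))/k$ |
| $\rho_k$ | 1.833 | 1.533 | 1.377 | 1.169 | 1.077 | $1+(1+o(1))/k$ |

No ratio below $1+1/k$ holds relative to the fractional relaxation. To see this, take $N$ paths $s\to v_j\to t$ with unit capacities, demand $1-1/N$ at each $v_j$, and demand $1$ at $t$. This instance is fractionally feasible, but every $k$-splittable flow puts at least $1+1/k-1/N$ units on some arc.

One might hope to delete the factor in (2) and keep the term $d_{\max}/k$ unchanged. Our last result shows that this fails for every $k$.

**Theorem 4.** *Let $k\ge1$, and let $\mu,\sigma\ge0$ satisfy $\mu+2\sigma<1/(12k)$. There is an acyclic instance with costs in $\{0,1\}$ and a flow $x$ satisfying $d$ such that every $k$-splittable flow $y$ satisfying $d$ and*

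$$y_e\le(1+\mu)x_e+\frac{d_{\max}}{k-\sigma}\qquad\text{for all }e\in E\tag{5}$$

*has $c(y)>c(x)$.*

Thus the additive term $d_{\max}/k$ forces a factor $1+\Omega(1/k)$, as in (2). For $k\ge2$, the optimal purely additive constant lies between $1/(k-\frac1{24k})$ and $1/(k-\log_2k)$. We leave this lower-order gap open. We also do not improve the known bounds for $k\le2$, or the ratio for $k=3$.

The proof of Theorem 2 builds on the two-pass rounding of Kumar and Swamy [11]. Their first pass finds a path for each commodity. Part of the flow on that path is kept, and the rest is returned to the fractional flow for a second pass. Both of their passes work at the same scale, and each contributes half of the error. We separate the scales. About $\log_2k$ paths per commodity carry the leading binary digits of its fractional part. The remainder is then so small that the first pass contributes only $O(d_{\max}/k^2)$.

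Sums of powers of 2 were used for $k$-splittable flows in [10,4], and Theorem 3 combines our expansion with the cost argument of [4]. Theorem 4 couples $2k$ copies of a variant of Rybin's network through one common sink.

## 2. Proof of Theorem 2

Fix $k\ge2$ and $0\le r\le k-1$. Write $D:=D_{k,r}$ and $Q:=\{1,\frac12,\frac14,\dots\}$. We begin with the expansion of the demands.

**Lemma 1.** *Every $a\in(0,D]$ can be written as*

$$a=b_1+\dots+b_m+h$$

*with $1\le m\le k-1$, $b_1,\dots,b_m\in Q$, and $0\le h\le\min\{b_1,2^{-r}\}$. Such an expansion can be computed in polynomial time.*

**Proof.** Let $a_0:=a$. For $j=1,2,\dots$, let $b_j$ be the largest element of $Q$ not exceeding $a_{j-1}$, and put $a_j:=a_{j-1}-b_j$. Stop at the first index $m$ with $a_m=0$ or $m=k-1$, and set $h:=a_m$. If $a$ has denominator $B$, then a positive $a_j$ is at least $b_j/B$. Hence all numbers have polynomial size. The maximality of $b_j$ gives

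$$b_j<1\ \Longrightarrow\ a_j<b_j.\tag{6}$$

We may assume $h>0$, so that $m=k-1$. We claim that

$$a_{k-1-r+j}\le2^{1-j}-2^{-r}\qquad\text{for }j=0,\dots,r.\tag{7}$$

Consider $j=0$. If the first $k-1-r$ terms all equal $1$, then $a_{k-1-r}\le D-(k-1-r)=2-2^{-r}$. Otherwise (6) gives $a_{k-1-r}<1\le2-2^{-r}$.

Now suppose that (7) holds for some $j<r$. The next term is then at most $2^{-j}$. If it equals $2^{-j}$, the new remainder is at most $2^{-j}-2^{-r}$. If it is smaller, then by (6) the new remainder is less than $2^{-j-1}\le2^{-j}-2^{-r}$. This proves (7).

Taking $j=r$ gives $h\le2^{-r}$. This also gives $h\le b_1$ if $b_1=1$. If $b_1<1$, then $h\le a_1<b_1$ by (6). $\square$

Scale $x$ and $d$ so that $d_{\max}=D$. For a path $P$, let $\chi^P$ denote its arc incidence vector.

**Algorithm.** *Input:* A flow $x$ satisfying $d$ in an acyclic digraph. *Output:* A $k$-splittable flow $y$.

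1. Expand each demand as $d_i=b_{i,1}+\dots+b_{i,m_i}+h_i$ by Lemma 1. Put $g_i:=\min\{b_{i,1},2^{-r}\}$.
2. Decompose $x$ into paths and multiply the path flows of commodity $i$ by $g_i/d_i$. Call the resulting flow $x'$.
3. Apply Theorem 1 to $x'$ with demands $g$, obtaining $y'=\sum_i g_i\chi^{P_i}$.
4. Set $z:=x-x'+\sum_i(g_i-h_i)\chi^{P_i}$.
5. Replace each commodity $i$ by $m_i$ sub-commodities with sink $t_i$ and demands $b_{i,1},\dots,b_{i,m_i}$. Apply Theorem 1 to $z$ with these demands, obtaining $y''$.
6. Return $y:=y''+\sum_i h_i\chi^{P_i}$.

**Lemma 2.** *The algorithm is well defined, runs in polynomial time, and returns a $k$-splittable flow satisfying $d$.*

**Proof.** By Lemma 1, we have $g_i\in Q$ and $h_i\le g_i\le d_i$. Thus $0\le x'\le x$, the flow $x'$ satisfies $g$, and Theorem 1 applies in Step 3.

The same inequalities show that $z$ is a nonnegative combination of paths. It delivers

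$$(d_i-g_i)+(g_i-h_i)=b_{i,1}+\dots+b_{i,m_i}$$

units for commodity $i$. All $b_{i,j}$ lie in $Q$, so Theorem 1 applies in Step 5.

In $y$, commodity $i$ receives $d_i-h_i$ units on at most $m_i\le k-1$ paths of $y''$, and $h_i$ units on $P_i$. The work consists of the expansions, one path decomposition, and two applications of Theorem 1 with at most $(k-1)p$ commodities each. $\square$

**Lemma 3.** *The output satisfies $c(y)\le c(x)$ and $|y_e-x_e|\le1+2^{-r}$ for all $e\in E$.*

**Proof.** Step 4 can be written as $z=x-x'+y'-\sum_ih_i\chi^{P_i}$. With Step 6 this gives

$$y-x=(y'-x')+(y''-z).$$

By Theorem 1, both differences on the right have nonpositive cost. The entries of the first have absolute value at most $\max_ig_i\le2^{-r}$. Those of the second have absolute value at most $\max_{i,j}b_{i,j}\le1$. $\square$

Undoing the scaling and choosing the best $r$ proves the first inequality in (3). For the second, take $r=\lfloor\log_2k\rfloor$, which lies between $1$ and $k-1$, and put $\theta:=k/2^r\in[1,2)$. Then

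$$\frac1{\gamma_k}\ \ge\ \frac{D_{k,r}}{1+2^{-r}}\ =\ k-r+1-\frac{k-r+2}{2^r+1}\ \ge\ k-r+1-\theta\ \ge\ k-\log_2k.$$

Here we used $k-r+2\le k+1\le\theta(2^r+1)$, and then $\theta-1\le\log_2\theta$ on $[1,2]$.

The convex combination follows by the separation argument used for unsplittable flows in [12]. Fix an optimal $r$. Let $Y$ be the set of flows that obey (3) and route each commodity $i$ on paths with values $b_{i,1},\dots,b_{i,m_i},h_i$. This set is finite and does not depend on $c$. It contains the output of the algorithm for every $c\ge0$.

Suppose that $x\notin\operatorname{conv}Y$. Then some rational vector $c$, possibly with negative entries, has $c(y)>c(x)$ for all $y\in Y$. Take a topological numbering $\pi$ of $G$ and add $L(\pi(w)-\pi(v))$ to the cost of each arc $(v,w)$. For large $L$ the costs become nonnegative, and the costs of all flows satisfying $d$ change by the same amount. This contradicts Lemma 3, and Theorem 2 follows.

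## 3. Proof of Theorem 3

We keep the notation and scaling of Section 2, and again assume that $G$ is acyclic. Put $K:=2^{r+1}(k-r)$ and $\alpha:=K/(K-1)$. This time we round the remainder $h$ upwards.

**Lemma 4.** *For every $a\in(0,D]$, one can compute in polynomial time a sum $\bar a$ of at most $k$ elements of $Q$ with $a\le\bar a\le\alpha a$.*

**Proof.** Use the expansion constructed in the proof of Lemma 1. If $h=0$, take $\bar a=a$. Otherwise $m=k-1$. Let $q$ be the smallest element of $Q$ with $q\ge h$, and set $\bar a:=b_1+\dots+b_{k-1}+q$. Then $q\le2^{-r}$ and $0\le\bar a-a<q/2$.

By (6), we have $b_{k-1}\ge q$ and $b_j\ge\min\{1,2b_{j+1}\}$ for $j<k-1$. Therefore

$$b_{k-1-j}\ge\min\{1,2^jq\}\ge2^{\min\{j,r\}}q\qquad\text{for }j=0,\dots,k-2.$$

Summing gives

$$\bar a\ge q\big(1+(2^r-1)+(k-1-r)2^r\big)=qK/2.$$

Hence $\bar a-a<\bar a/K$, which is equivalent to $\bar a<\alpha a$. $\square$

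To derive (4) we use the argument of Salazar and Skutella [4, Lemmas 2 and 3], included here for completeness. It relies on a theorem of Martens, Salazar, and Skutella [12]: *if all demands are powers of 2, then a flow satisfying them can be decomposed in polynomial time into a convex combination of unsplittable flows, each exceeding it by at most the largest demand on every arc.*

Round each $d_i$ to $\bar d_i$ by Lemma 4. Let $\bar x$ have minimum cost among the flows that satisfy $\bar d$ and lie between $x$ and $\alpha x$. Such flows exist, since we can multiply the paths of commodity $i$ in $x$ by $\bar d_i/d_i$.

Treat the summands of each $\bar d_i$ as sub-commodities. By [12], write $\bar x=\sum_\ell\lambda_\ell\bar y^\ell$ as a convex combination of flows that route these unsplittably and obey $\bar y^\ell_e\le\bar x_e+1$. Obtain $y^\ell$ from $\bar y^\ell$ by multiplying the paths of commodity $i$ by $d_i/\bar d_i$. Each $y^\ell$ is $k$-splittable, satisfies $d$, and obeys $y^\ell_e\le\alpha x_e+1$, which is (4).

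The flow $\tilde x:=\sum_\ell\lambda_\ell y^\ell$ satisfies $d$, and $\bar x/\alpha\le\tilde x\le\bar x$. Thus $x+\bar x-\tilde x$ satisfies $\bar d$, and

$$x\le x+\bar x-\tilde x\le x+(1-1/\alpha)\bar x\le\alpha x.$$

The optimality of $\bar x$ now gives $c(\tilde x)\le c(x)$. The cheapest $y^\ell$ is therefore the required flow.

If $x\le u$ and (1) holds, then (4) gives the ratio

$$\rho_k=1+\min_{0\le r\le k-1}\Big(\frac1{D_{k,r}}+\frac1{2^{r+1}(k-r)-1}\Big).$$

Since $2^{r+1}(k-r)-1\ge2^r(k-r+1)-1=2^rD_{k,r}$, we have $\rho_k\le1+\gamma_k$. The choice $r=1$ gives $\rho_k\le1+\frac2{2k-1}+\frac1{4k-5}$. This is less than $1+\frac1k+\frac1{2k-1}$ when $2k^2-8k+5>0$, and so for all $k\ge4$. This proves Theorem 3.

## 4. Proof of Theorem 4

Choose $\tau>\sigma$ and $\varepsilon>0$ with $\mu+2\tau+2\varepsilon=1/(12k)$. Set

$$M:=k-\tau,\qquad\lambda:=\frac14+\varepsilon,\qquad\beta:=\frac12-\frac1{12k}.$$

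The network has a source $s$, a sink $t$ of demand $k-\frac16=2k\beta$, and $2k$ disjoint *blocks*. Each block consists of nodes $v_1,v_2,v_3$ and two sinks $t',t''$, both of demand $M$. The table lists the connections of one block. A *bundle* consists of $N$ parallel arcs that share the stated flow equally.

| Connection | Type | Flow $x$ | Cost per unit |
|---|---|---|---|
| $(s,v_1)$ | arc | $M+\lambda+\beta$ | 0 |
| $(v_1,v_2)$ | arc | $2\lambda+\beta$ | 0 |
| $(v_2,v_3)$ | arc | $\lambda+\beta$ | 0 |
| $(s,t')$ | bundle | $M-\lambda$ | 1 |
| $(v_1,t'')$ | bundle | $M-\lambda$ | 1 |
| $(v_2,t')$ | bundle | $\lambda$ | 0 |
| $(v_3,t'')$ | bundle | $\lambda$ | 0 |
| $(v_3,t)$ | bundle | $\beta$ | 0 |

The network is acyclic, $x$ satisfies the demands, and

$$c(x)=4k(M-\lambda)=4kM-k-4k\varepsilon.\tag{8}$$

Since $\tau<1/6$, we have $d_{\max}=M$. The additive term in (5) is thus $\Delta:=(k-\tau)/(k-\sigma)<1$. Choose $N$ so large that $(1+\mu)k/N+\Delta\le1$.

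Let $y$ be a $k$-splittable flow satisfying $d$ and (5), and consider its paths of positive flow. Every path ends with a bundle arc, so it carries at most $1$. This has the following consequence.

**Observation 1.** *A commodity of demand $k-\eta$, where $0\le\eta<1$, uses exactly $k$ paths. Any $j$ of them together carry at least $j-\eta$.*

**Lemma 5.** *In each block, at most one path of $y$ uses the arc $(v_1,v_2)$.*

**Proof.** Let $f',f'',f$ be the flow of $y$ on the bundles $(v_2,t')$, $(v_3,t'')$, $(v_3,t)$ of the block. By flow conservation,

$$y_{(s,v_1)}=M+f'+f,\qquad y_{(v_1,v_2)}=f'+f''+f,\qquad y_{(v_2,v_3)}=f''+f.$$

Since $2\lambda+\beta=1-\mu-2\tau$, condition (5) on $(v_1,v_2)$ gives

$$f'+f''+f<(1+\mu)(1-\mu-2\tau)+1\le2-2\tau.\tag{9}$$

On $(s,v_1)$ and $(v_2,v_3)$ the flow $x$ is at most $k+1$. Condition (5) on these two arcs, together with $\mu k<1/12$, gives

$$\max\{f'+f,\ f''+f\}<\lambda+\beta+\mu(k+1)+1=\frac74-2\tau-\varepsilon+\mu k<\frac{11}6-\tau.\tag{10}$$

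Suppose that two paths use $(v_1,v_2)$. If neither ends at $t$, they carry at least $2-2\tau$ by Observation 1, contrary to (9). If at least one ends at $t$, they carry at least $2-\frac16-\tau$. In that case both are counted in $f'+f$, or both are counted in $f''+f$, contrary to (10). $\square$

By Observation 1, there are $k$ paths to $t$. By Lemma 5, they pass through $k$ different blocks, and $f'+f''=0$ in each of these. In each of the other $k$ blocks, Lemma 5 gives $f'+f''\le1$. A block contributes $2M-f'-f''$ to the cost of $y$. Hence, by (8),

$$c(y)\ge4kM-k>c(x).$$

This proves Theorem 4.
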